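\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{KKL Output Predictors: A Short Existence Proof\\ for Non-Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\mO}{\mathcal{O}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mYO}{Y_{\mO}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\arccot}{\operatorname{arccot}}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the existence theorem behind the Deep KKL predictor of Janny, Andrieu, Nadri and Wolf: on a compact invariant set, all outputs of an $n$-dimensional system are generated by one stable linear filter of dimension $2n+2$, fed back through a continuous map. The known proof selects the eigenvalues of the filter with a lemma of Coron on the zeros of differentiable families of holomorphic functions. We replace this lemma, and the constructions needed to apply it, by a one-line formula which gives the eigenvalues to be avoided as values of countably many Lipschitz functions. The resulting proof is short and uses only undergraduate analysis. It applies without change to locally Lipschitz systems and to every dimension $m\geq 2n+1$.
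\end{abstract}

\section{Introduction}

\subsection{Context}
\noindent We study why the output of a non-linear system, observable or not, can be regenerated by a linear filter followed by a static map. Janny, Andrieu, Nadri and Wolf \cite{janny} learn this map with a neural network and use it for forecasting. Their main theorem \cite[Theorem 1]{janny} guarantees that there is a map to be learned. The same question arises in reservoir computing, which has recently been recast in their framework \cite{bizyaeva}.

The theorem belongs to the theory of Kazantzis-Kravaris/Luenberger (KKL) observers \cite{kazantzis}. A state $x$ is encoded by a vector $T(x)$ of exponentially weighted integrals of its past output \cite{kreisselmeier,andrieu}. The difficulty is to find finitely many exponents for which $T(x)$ retains the present output. Andrieu and Praly \cite{andrieu} proved that $n+1$ generic complex exponents make $T$ injective when states are distinguished by their past outputs. Marconi, Praly and Isidori \cite[Propositions 1--3]{marconi} adapted the argument to recover the output alone, without observability, and the proof in \cite{janny} quotes their results.

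This chain rests on a lemma of Coron \cite[Lemma 3.2]{coron}, which is proved again in an appendix of \cite{andrieu} under the regularity needed there. Its proof describes the zeros of a family of holomorphic functions locally by $C^1$ maps, extracts countably many such descriptions, and compares dimensions. Brivadis, Andrieu, Bernard and Serres \cite{brivadis} extended this approach to generic real filters of dimension $2n+1$. Related results give $C^1$ embeddings under observability conditions \cite{alvarez}, or identify $n$ parameters from $2n+1$ experiments when all the data are analytic \cite{sontag}. Neither hypothesis is available here.

In this paper, we keep the map $T$ and the principle of \cite{coron,andrieu,marconi}: the unsuitable choices of exponents lie in countably many sets described by $2n$ parameters. Our contribution is to write these sets down, through the explicit formula \eqref{eq:r}. This shortens the proof in four places:
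\begin{itemize}
    \item Coron's lemma is neither quoted nor proved again. The formula is global and is checked from the definition of a derivative. No implicit function theorem, local parametrization or patching is involved.
    \item The map $T$ is never differentiated with respect to the state. Hence the vector field need not be modified outside the invariant set, and $T$ need not be constructed and shown to be $C^1$ on an open neighborhood.
    \item All quantities are real. The limit $\lambda T_\lambda\to h$ in \eqref{eq:limit} takes the place of the Plancherel argument of \cite{andrieu}.
    \item The output map comes directly from compactness and Tietze's theorem, without the class-$\mathcal K$ estimate of \cite{marconi}.
\end{itemize}
The first two points are the substantial ones. The formula combines three classical devices: differentiating a function until its zero becomes simple, exact penalization \cite{zangwill}, and building a Lipschitz function as an infimum \cite{mcshane}. We are not aware of an earlier use of such a formula for this problem.

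\subsection{The existence problem}
\noindent The system under study is
\begin{equation}\label{eq:sys}
    \dot x = f(x)\ ,\quad y=h(x)\ ,
\end{equation}
where $f:\RR^n\to\RR^n$ and $h:\RR^n\to\RR$ are locally Lipschitz. This includes the smooth systems of \cite{janny}. We write $X(x,t)$ for the flow. As in \cite{janny}, we fix a non-empty compact set $\mO\subset\RR^n$ which is invariant: for $x$ in $\mO$, the point $X(x,t)$ is defined and lies in $\mO$ for all $t\in\RR$. The signals of interest form the set
$$
    \mYO=\left\{t\in\RR^+\mapsto h(X(x_0,t))\ :\ x_0\in\mO\right\}.
$$
Since $\mO$ is compact, $f$ and $h$ have a common Lipschitz constant $L>0$ on $\mO$, which is fixed from now on.

The question is: \textit{can a single stable linear filter, whose input is replaced by a continuous function of its own state, produce every signal of $\mYO$?} Section \ref{sec:statement} states the answer, Section \ref{sec:solution} presents the formula, and Section \ref{sec:scope} discusses the scope of the result. The complete proof of the theorem consists of Appendices \ref{proof_prop} and \ref{proof_th}.

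\section{Prediction via a linear contraction}
\label{sec:statement}

\subsection{Contraction and generating model}
\noindent We recall the vocabulary of \cite{janny}. For a system $\dot z=G(z,y)$ with state in $\RR^m$ and scalar input $y$, let $Z(z_0,t,y)$ be the solution starting at $z_0$.

\vspace{1mm}
\begin{definition}
The system $\dot z=G(z,y)$ is a \textbf{uniform exponential contraction} if, for some $c,\alpha>0$,
$$
    |Z(z_a,t,y)-Z(z_b,t,y)|\leq c\,e^{-\alpha t}|z_a-z_b|
$$
for all $z_a$, $z_b$, all $t\geq0$ and all locally integrable $y$.
\end{definition}
\vspace{1mm}
\begin{definition}\label{def:gm}
A couple $(g,\psi)$ is a \textbf{generating model} for $\mYO$ if each $y$ in $\mYO$ can be written $y(t)=\psi(z(t))$, where $z:\RR^+\to\RR^m$ is a solution of $\dot z=g(z)$.
\end{definition}
\vspace{1mm}
\begin{definition}
A couple $(G,\psi)$ is an \textbf{output predictor} for $\mYO$ if $\dot z=G(z,y)$ is a uniform exponential contraction and $(g,\psi)$, with $g(z)=G(z,\psi(z))$, is a generating model for $\mYO$.
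\end{definition}
\vspace{1mm}

\noindent The second condition says that each $y$ in $\mYO$ has an initial state $z_0^y$ such that $\psi(Z(z_0^y,t,y))=y(t)$ for all $t\geq0$. This is the identity established in \cite{janny}; see also Section \ref{sec:limits}.

\subsection{Existence of a KKL predictor}
\noindent A KKL predictor is an output predictor with
\begin{equation}\label{eq:kkl}
    G(z,y)=Az+by\ ,
\end{equation}
where $A$ is Hurwitz and $(A,b)$ is controllable. We look for it in the form
\begin{equation}\label{eq:Ab}
    A=-\operatorname{diag}(\lambda_1,\dots,\lambda_m)\ ,\quad b=(1,\dots,1)^\top .
\end{equation}

\begin{theorem}\label{main_th}
Let $m\geq 2n+1$. For almost every $(\lambda_1,\dots,\lambda_m)$ in $(L,\infty)^m$, the pair \eqref{eq:Ab} is controllable, $A$ is Hurwitz, and there is a continuous map $\psi:\RR^m\to\RR$ such that $(G,\psi)$, with $G$ given by \eqref{eq:kkl}, is an output predictor for $\mYO$.
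\end{theorem}
\vspace{1mm}

\noindent Taking $m=2n+2$ gives \cite[Theorem 1]{janny}. The proof is in Appendix \ref{proof_th}.

\section{A solution via exact penalization}
\label{sec:solution}

\subsection{Filtering the past output}
\noindent For $\lambda>0$ and $x$ in $\mO$, let
\begin{equation}\label{eq:T}
    T_\lambda(x)=\int_0^\infty e^{-\lambda s}\,h(X(x,-s))\,ds\ .
\end{equation}
This is the state reached by the scalar filter $\dot z=-\lambda z+y$ after reading the whole past output of $x$. We write $T^{(k)}_\lambda(x)$ for its $k$-th derivative with respect to $\lambda$.

We want $h(x)$ to be a function of $T_{\lambda_1}(x),\dots,T_{\lambda_m}(x)$. This fails exactly when two states with different outputs give the same value in each of the $m$ filters. So we need to know, for a given pair of states, at which $\lambda$ such a coincidence can occur.

\subsection{A formula for the eigenvalues to avoid}
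\noindent Let $\mR$ be the countable family of functions $r:\mO^2\to\RR$ given by
\begin{equation}\label{eq:r}
    \boxed{\ r(x,x')=\inf_{\mu\geq a}\Big\{\mu+N\big|T^{(k)}_\mu(x)-T^{(k)}_\mu(x')\big|\Big\}\ }
\end{equation}
where $k\geq0$ and $N\geq1$ are integers and $a>L$ is rational.

\vspace{1mm}
\begin{proposition}\label{prop:r}
Every $r$ in $\mR$ is Lipschitz on $\mO^2$. Moreover, if $(x,x')\in\mO^2$ and $\lambda>L$ satisfy
$$
    h(x)\neq h(x')\quad\text{and}\quad T_\lambda(x)=T_\lambda(x')\ ,
$$
then $\lambda=r(x,x')$ for some $r$ in $\mR$.
\end{proposition}
\vspace{1mm}

\noindent The proof is in Appendix \ref{proof_prop}. It follows that every unsuitable $(\lambda_1,\dots,\lambda_m)$ lies in the range of one of countably many Lipschitz maps $(r_1,\dots,r_m)$ of $2n$ variables. For $m>2n$, these ranges have measure zero.

\vspace{1mm}
\begin{remark}
Formula \eqref{eq:r} is the penalized form of the problem ``find the first $\mu\geq a$ at which $T^{(k)}_\mu(x)=T^{(k)}_\mu(x')$''. That first zero may jump or disappear when $(x,x')$ moves. The penalized value is always defined and Lipschitz, so we never have to follow a zero as the states vary.
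\end{remark}

\section{Scope of the result}
\label{sec:scope}
\noindent Nothing in this section is used to prove Theorem \ref{main_th}.

\subsection{Further consequences}
\noindent The number $n$ enters the proof only through a covering of $\mO^2$. If $\mO$ can be covered by $C\varepsilon^{-d}$ sets of diameter at most $\varepsilon$ for all small $\varepsilon$, the same proof works for every $m>2d$. Thus it suffices that $m$ exceed twice the upper box dimension of $\mO$, a threshold familiar from delay embeddings \cite{sauer}.

Also, the hypothesis $h(x)\neq h(x')$ in Proposition \ref{prop:r} serves only to ensure that $\mu\mapsto T_\mu(x)-T_\mu(x')$ is not identically zero. Since the Laplace transform is injective on bounded continuous functions, this holds whenever $x$ and $x'$ have different past outputs. Under backward distinguishability, the same eigenvalues therefore make $(T_{\lambda_1},\dots,T_{\lambda_m})$ injective. This recovers the injectivity results of \cite{andrieu,brivadis} in the case of real diagonal filters on a compact invariant set.

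\subsection{Limitations due to continuity}
\label{sec:limits}
\noindent Here, as in \cite{janny,marconi}, the map $\psi$ is only continuous, so $\dot z=Az+b\psi(z)$ may have several solutions from one point. This is why Definition \ref{def:gm} asks for \textit{a} solution reproducing $y$. The flow notation of \cite{janny} may suggest that this equation always has unique solutions, but no proof could provide that.

\vspace{1mm}
\begin{proposition}\label{prop:unique}
There exist a smooth complete system \eqref{eq:sys} and a compact invariant set $\mO$ such that, for every KKL predictor for $\mYO$ with continuous $\psi$, in any dimension, the equation $\dot z=Az+b\psi(z)$ has two distinct forward solutions starting at $0$.
\end{proposition}
\vspace{1mm}

\noindent The example is given in Appendix \ref{proof_unique}.

\section{Conclusion}
\noindent We have proved the existence of KKL output predictors by listing the eigenvalues to be avoided with an explicit formula. The argument needs one estimate on the flow, given by Gr\"onwall's inequality, and no differential calculus in the state variable. It gives no modulus of continuity for $\psi$, so the prediction error bounds of \cite{janny} still require their additional Lipschitz hypothesis.

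\section{APPENDIX}

\subsection{Proof of Proposition \ref{prop:r}}
\label{proof_prop}
\noindent The function $\mu\mapsto T_\mu(x)$ is the Laplace transform of a bounded continuous function. It is therefore analytic on $(0,\infty)$, with
$$
    T^{(k)}_\mu(x)=\int_0^\infty(-s)^k e^{-\mu s}\,h(X(x,-s))\,ds\ .
$$
(For $|\delta|<\mu$, expand $e^{-\delta s}$ in $T_{\mu+\delta}(x)$ and integrate term by term.) By dominated convergence,
\begin{equation}\label{eq:limit}
    \mu T_\mu(x)=\int_0^\infty\! e^{-s}h(X(x,-s/\mu))\,ds\ \xrightarrow[\mu\to\infty]{}\ h(x)\ .
\end{equation}

\noindent\textit{Each $r$ is Lipschitz.} Solutions starting in $\mO$ stay in $\mO$, so Gr\"onwall's inequality gives, for $x,x'$ in $\mO$ and $s\geq0$,
$$
    |h(X(x,-s))-h(X(x',-s))|\leq Le^{Ls}|x-x'|\ .
$$
Hence all the maps $T^{(k)}_\mu$ with $\mu\geq a$ are Lipschitz on $\mO$ with the same constant $L\int_0^\infty s^ke^{-(a-L)s}ds$, which is finite because $a>L$. Thus $r$ is an infimum of functions which share a Lipschitz constant and are bounded below by $a$. It is therefore Lipschitz.

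\vspace{1mm}
\noindent\textit{Some $r$ takes the value $\lambda$.} Fix $x$, $x'$, $\lambda$ as in the statement and let $F(\mu)=T_\mu(x)-T_\mu(x')$. This analytic function vanishes at $\lambda$, and by \eqref{eq:limit} it is not identically zero. So there is $k\geq0$ with
$$
    F^{(k)}(\lambda)=0\ ,\qquad F^{(k+1)}(\lambda)\neq0\ .
$$
Take an integer $N>1/|F^{(k+1)}(\lambda)|$. By the definition of the derivative, if the rational $a\in(L,\lambda)$ is close enough to $\lambda$, then
$$
    N|F^{(k)}(\mu)|\geq\lambda-\mu
$$
for $\mu$ in $[a,\lambda]$. The same inequality is obvious for $\mu>\lambda$, and it is an equality at $\mu=\lambda$. For these $k$, $N$ and $a$, the infimum \eqref{eq:r} equals $\lambda$.
\begin{flushright}
    \QED
\end{flushright}

\subsection{Proof of Theorem \ref{main_th}}
\label{proof_th}
\noindent\textit{Choice of $(A,b)$.} Let $S\subset\RR^m$ be the union of the ranges of the countably many Lipschitz maps
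$$
    (r_1,\dots,r_m):\mO^2\to\RR^m\ ,\qquad r_i\in\mR\ .
$$
For $0<\varepsilon<1$, a grid cuts $\mO^2$ into at most $C\varepsilon^{-2n}$ pieces of diameter at most $\varepsilon$. Each range therefore has measure at most $C'\varepsilon^{m-2n}$, with $C'$ independent of $\varepsilon$. Since $m>2n$, each range has measure zero, and so does $S$.

Consequently, almost every $(\lambda_1,\dots,\lambda_m)$ in $(L,\infty)^m$ lies outside $S$ and has distinct entries. Fix such a tuple. Then $A$ is Hurwitz, and $(A,b)$ is controllable because its controllability matrix is an invertible Vandermonde matrix. Two solutions of $\dot z=Az+by$ with the same input differ by $e^{At}(z_a-z_b)$, so \eqref{eq:kkl} is a uniform exponential contraction with $c=1$ and $\alpha=L$.

\vspace{1mm}
\noindent\textit{Choice of $\psi$.} Let $T=(T_{\lambda_1},\dots,T_{\lambda_m}):\mO\to\RR^m$, which is Lipschitz by Appendix \ref{proof_prop}. Suppose that $T(x)=T(x')$ and $h(x)\neq h(x')$. Proposition \ref{prop:r} then gives, for each $i$, some $r_i$ in $\mR$ with $\lambda_i=r_i(x,x')$. This puts our tuple in $S$, a contradiction. So the relation
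\begin{equation}\label{eq:psi}
    \psi(T(x))=h(x)\ ,\qquad x\in\mO\ ,
\end{equation}
defines a function $\psi$ on the compact set $T(\mO)$. It is continuous, since the preimage of a closed set $K\subset\RR$ is the compact set $T(\mO\cap h^{-1}(K))$. By Tietze's theorem, a continuous real function on a closed subset of $\RR^m$ extends continuously to $\RR^m$. We extend $\psi$ in this way.

\vspace{1mm}
\noindent\textit{Generating model.} Let $y(t)=h(X(x_0,t))$ with $x_0$ in $\mO$, and set $z(t)=T(X(x_0,t))$. By \eqref{eq:T},
$$
    z_i(t)=e^{-\lambda_it}\int_{-\infty}^t e^{\lambda_is}\,h(X(x_0,s))\,ds\ ,
$$
so $\dot z=Az+by$. By \eqref{eq:psi}, $y(t)=\psi(z(t))$. Hence $z$ solves $\dot z=Az+b\psi(z)$ from $z_0^y=T(x_0)$, and its output is $y$.
\begin{flushright}
    \QED
\end{flushright}

\subsection{Proof of Proposition \ref{prop:unique}}
\label{proof_unique}
\noindent With $\omega=1-x_1+x_3$, consider on $\RR^3$ the system
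$$
    \dot x_1=-\omega x_2\ ,\quad \dot x_2=\omega x_1\ ,\quad \dot x_3=-\sin^2x_3\ .
$$
It is complete because $x_1^2+x_2^2$ is conserved and $|\dot x_3|\leq1$. The compact set $\mO=\{x_1^2+x_2^2=1,\ 0\leq x_3\leq\pi\}$ is invariant. Let $h$ be a smooth function of $x_1$, equal to $0$ for $x_1\geq0$ and to $1$ at $x_1=-1$. Let $y$ be the output of the solution $(\cos\theta(t),\sin\theta(t),\arccot t)$, where
$$
    \dot\theta=1-\cos\theta+\arccot t\ ,\qquad\theta(0)=0\ .
$$
As $\int_0^\infty\arccot t\,dt=\infty$, the angle $\theta$ increases to infinity. Let $s_j<t_j<u_j$ be the times at which it equals $2\pi j$, $2\pi j+\pi/2$ and $2\pi j+\pi$. Then $y=0$ on $[s_j,t_j]$, $y(u_j)=1$ and $u_j-t_j\leq\pi/2$. Moreover $s_j\to\infty$, so
$$
    t_j-s_j\geq\int_0^{\pi/2}\frac{d\theta}{1-\cos\theta+\arccot s_j}\ \longrightarrow\ \infty\ .
$$

Given a KKL predictor with continuous $\psi$, there is a solution $z$ of $\dot z=Az+by$ with $\psi(z)=y$. Both $z$ and $\dot z$ are bounded, since $A$ is Hurwitz and $y$ is bounded. Thus $z(t_j)=e^{A(t_j-s_j)}z(s_j)\to0$, and $\psi(0)=\lim y(t_j)=0$. The constant $0$ is therefore a solution of $\dot z=Az+b\psi(z)$.

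On the other hand, by the Arzel\`a--Ascoli theorem, a subsequence of the solutions $z(t_j+\cdot)$ converges uniformly on $[0,\pi/2]$. Its limit $\zeta$ solves the same equation, as one sees in integral form, and $\zeta(0)=0$. Since $\psi(z(u_j))=1$ for all $j$, the maximum of $\psi\circ\zeta$ is at least $1$. Hence $\zeta$ is not the zero solution.
\begin{flushright}
    \QED
\end{flushright}

\begin{thebibliography}{99}

\bibitem{janny}
S.~Janny, V.~Andrieu, M.~Nadri, and C.~Wolf, ``Deep KKL: Data-driven output prediction for non-linear systems,'' arXiv:2103.12443, 2021.

\bibitem{bizyaeva}
A.~Bizyaeva, F.~Casta\~nos, and J.~A. Moreno, ``A KKL observer perspective on reservoir computing,'' arXiv:2610.04343, 2026.

\bibitem{kazantzis}
N.~Kazantzis and C.~Kravaris, ``Nonlinear observer design using Lyapunov's auxiliary theorem,'' \emph{Systems Control Lett.}, vol.~34, pp.~241--247, 1998.

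\bibitem{kreisselmeier}
G.~Kreisselmeier and R.~Engel, ``Nonlinear observers for autonomous Lipschitz continuous systems,'' \emph{IEEE Trans. Automat. Control}, vol.~48, pp.~451--464, 2003.

\bibitem{andrieu}
V.~Andrieu and L.~Praly, ``On the existence of a Kazantzis--Kravaris/Luenberger observer,'' \emph{SIAM J. Control Optim.}, vol.~45, pp.~432--456, 2006.

\bibitem{marconi}
L.~Marconi, L.~Praly, and A.~Isidori, ``Output stabilization via nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol.~45, pp.~2277--2298, 2007.

\bibitem{coron}
J.-M. Coron, ``On the stabilization of controllable and observable systems by an output feedback law,'' \emph{Math. Control Signals Systems}, vol.~7, pp.~187--216, 1994.

\bibitem{brivadis}
L.~Brivadis, V.~Andrieu, P.~Bernard, and U.~Serres, ``Further remarks on KKL observers,'' \emph{Systems Control Lett.}, vol.~172, 105429, 2023.

\bibitem{alvarez}
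A.~\'Alvarez-L\'opez, J.-P. Ortega, and F.~Rossmannek, ``Echo states, synchronization, and universality for continuous-time recurrent neural networks,'' arXiv:2612.30242, 2026.

\bibitem{sontag}
E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, pp.~553--583, 2002.

\bibitem{zangwill}
W.~I. Zangwill, ``Non-linear programming via penalty functions,'' \emph{Management Sci.}, vol.~13, pp.~344--358, 1967.

\bibitem{mcshane}
E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.

\bibitem{sauer}
T.~Sauer, J.~A. Yorke, and M.~Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol.~65, pp.~579--616, 1991.

\end{thebibliography}

\end{document}
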